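# Tight Bounds for Multi-Unit Descending Price Auctions with $k$ Price Levels and the Batched Prophet Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sale of $m$ units by a descending clock with $k$ prices announced in advance, and the associated batched prophet inequality of Alaei, Makhdoumi, Malekian and Niazadeh (2022). Their main theorem states that, for one item and i.i.d. values, a $1-e^{-k}$ fraction of the optimum is attainable. We show that this is false for every $k\ge3$, and we find the correct rate for every supply. For all $k$ and $m$, the worst-case fraction lost lies between $\frac{1}{6(k+1)^2\sqrt m}$ and $\frac{4}{(k+1)^2\sqrt m}$. Uniformly in $m$, it equals $(1+O(k^{-1/3}))\,L_m^2/(12k^2)$ for an explicit constant $L_m$. For the prophet inequality, these results hold for independent atomless values that need not be identically distributed. For the auction, they hold at symmetric equilibrium with i.i.d. buyers, for welfare and, under regularity, for revenue.

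## 1 Introduction

A descending price auction with a continuous clock and a suitable reserve is optimal for symmetric buyers with regular values. A posted price needs only one round, but it cannot rank the buyers who accept it. Alaei et al. (2022) studied the mechanisms between these two. In their $k$-level descending price auction ($k$-DPA), the seller announces $k$ prices and offers them in decreasing order. When demand at some price exceeds the remaining stock, she rations at random.

They reduce this auction to a selection problem, the *batched prophet inequality*, and state a guarantee of $1-e^{-k}$ for one item. The reduction is sound, but the guarantee is not. To our knowledge, the best valid guarantee over all distributions and market sizes is the one for a single price, $1-e^{-m}m^m/m!\approx1-1/\sqrt{2\pi m}$ (Yan 2011; Arnosti and Ma 2021). It does not improve with $k$. This leaves the following question.

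> *What fraction of the optimum must be lost when $m$ units are sold with $k$ price levels, and where should the levels be placed?*

### 1.1 Main Contribution

Our auction results concern i.i.d. buyers at symmetric equilibrium, with regular values when the objective is revenue. Our prophet inequalities need only independent atomless values. The thresholds are common to all buyers and fixed in advance.

**Main Result 1 (informal):** *For one item, with $h=\pi/(2k+2)$, explicit thresholds achieve a $\cos^2h$ fraction of the optimum. The worst-case loss is at least $\frac{\sin h}{h}-\cos h$, which exceeds $e^{-k}$ for every $k\ge3$.*

In particular, four levels do not guarantee 98% of the optimal revenue. At least six are needed, and eleven suffice.

**Main Result 2 (informal):** *For every $k$ and $m$, choose the thresholds so that the stock sells out by round $j$ with probability $\sin^2(jh)$. The fraction lost is at most $4/((k+1)^2\sqrt m)$, and this is optimal up to a factor of 24.*

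For revenue, any threshold below the monopoly reserve is raised to it. The bound improves on the single-price guarantee for every $m$ and every $k\ge3$, by a factor of order $k^2$. Our third result identifies the leading constant.

**Main Result 3 (informal):** *Uniformly in $m$, the optimal worst-case loss is $(1+O(k^{-1/3}))\,L_m^2/(12k^2)$, where*
$$
L_m=\int_0^\infty\sqrt{\frac{\Pr[\mathrm{Poisson}(\lambda)=m-1]}{\mathbb E\min\{\mathrm{Poisson}(\lambda),m\}}}\;d\lambda .
$$
*Here $L_1=\pi$, and $L_m^2\sim\sqrt{8\pi/m}$ as $m\to\infty$.*

The main difficulty is to handle many units and non-identical values together. We write the loss in a round as an integral of second derivatives of expected sales. We then bound these derivatives using the Poisson market with the same sell-out probability. This comparison loses nothing to leading order.

Finally, Corollary 1 shows that exponential convergence is possible in a different format. If the clock may also move up, $k$ rounds lose at most $4^{1-k}/\sqrt m$.

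### 1.2 Further Related Literature

**Discrete bids and priority classes.** The exponent 2 has clear precedents. Wilson (1989) found an efficiency loss of order $1/k^2$ for $k$ priority classes when aggregate demand is known. Blumrosen, Nisan and Segal (2007) proved additive losses of order $1/k^2$ for one item, bounded values and a fixed number of bidders. Their lower bound for uniform values already conflicts with an exponential rate. Our bounds are multiplicative, are uniform over distributions and market sizes, and capture the dependence on supply. Jin and Li (2026) limit the number of personalized posted prices. Each buyer there receives a single offer, and the large-market loss has order $1/k$.

**Prophet inequalities.** The case $k=1$ is the prophet secretary problem with a static threshold. It was solved by Ehsani et al. (2018) for one item and by Arnosti and Ma (2021) for $m$ items. The latter paper builds on Chawla, Devanur and Lykouris (2020), and both identify Poisson demand as the worst case. Our bounds above the first threshold and below the last use the acceptance rate and utilization of Arnosti and Ma. The new part is the bound between two thresholds.

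**Techniques.** We use uniform arrival times as in Ehsani et al. (2018). Setting a threshold by its sell-out probability goes back to the median rule of Samuel-Cahn (1984). Our sign-change argument is the method of relative log-concavity (Whitt 1985). Spacing a grid according to local curvature is classical in quantization (Gray and Neuhoff 1998). Shifting a grid at random is also standard, and is used by Jin and Li (2026).

**Organization:** Section 2 gives the model and the reductions. Section 3 treats one item, and Section 4 treats any supply. Section 5 concludes, and the Appendix contains the deferred proofs.

## 2 Problem Formulation, Equilibrium, and Reduction

### 2.1 The Environment

There are $m$ units and $n$ unit-demand buyers. Their values $v_1,\dots,v_n$ are independent, non-negative and atomless, with finite means. We assume $n>m$, since otherwise one price is optimal.

**Definition 1 (Batched prophet inequality).** A decision-maker who knows the distributions fixes thresholds $\tau_1>\dots>\tau_k$, and we put $\tau_0=\infty$. In round $j$, the buyers with values in $[\tau_j,\tau_{j-1})$ are served in uniformly random order while units remain. The reward is the total value of those served, whom we call winners. The benchmark $\mathrm{OPT}$ is the expected sum of the $m$ largest values.

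**Definition 2 ($k$-DPA).** The seller announces prices $p_1>\dots>p_k$. Each buyer bids one of them or abstains. The $m$ highest bids win, with uniform tie-breaking, and winners pay their bids.

In the auction, buyers are risk neutral with quasi-linear utility. Their values are i.i.d. from a distribution $G$ with a positive density on an interval. For revenue, $G$ is *regular*: the virtual value $\phi(v)=v-(1-G(v))/G'(v)$ is non-decreasing.

We use two facts from Myerson (1981). First, equilibrium revenue equals the winners' expected total virtual value, minus the utilities of the buyers' lowest types. Second, for regular $G$, the optimal revenue is the expected sum of the $m$ largest numbers $\phi(v_i)^+$.

### 2.2 Auctioneer's Problem

We consider four worst-case ratios:

1. the batched prophet inequality with independent values;
2. the batched prophet inequality with i.i.d. values;
3. the welfare of $k$-DPA, relative to $\mathrm{OPT}$;
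4. the revenue of $k$-DPA for regular $G$, relative to the optimal revenue.

Each is an infimum, over $n$ and the distributions, of the best ratio attainable with at most $k$ thresholds or prices. The auction is evaluated at a symmetric Bayes–Nash equilibrium. Our guarantees exhibit such an equilibrium, and our impossibility results cover all of them.

A statement about $\Gamma(k,m)$ is asserted for each of the four ratios. We do not claim that the four are equal.

### 2.3 The Buyers' Equilibrium

The following correspondence is due to Alaei et al. (2022). The Appendix includes a short proof for general $m$.

**Proposition 1.** *In every symmetric equilibrium of $k$-DPA, the allocation is that of Definition 1 for at most $k$ thresholds. Conversely, take thresholds for which every interval $[\tau_j,\tau_{j-1})$ has positive probability. Let $y_j$ be the winning probability of a buyer in round $j$. Then these thresholds form an equilibrium under the prices*
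$$
p_k=\tau_k,\qquad p_j=\tau_j-\frac{y_{j+1}}{y_j}(\tau_j-p_{j+1})\quad(j<k).
$$

### 2.4 Reduction to Counting Winners

For $q\in[0,1]^n$, let $N$ be a sum of independent Bernoulli variables with means $q_i$. Let $N_{-i}$ and $N_{-il}$ omit the indicated terms. Define the multilinear functions
$$
f(q)=\mathbb E\min\{N,m\},\qquad s(q)=\Pr[N\ge m].
$$
For $i\ne l$ they satisfy
$$
\partial_if=\Pr[N_{-i}<m],\qquad \partial_{il}f=-\Pr[N_{-il}=m-1],\qquad \partial_is=\Pr[N_{-i}=m-1].\tag{1}
$$

Put $q_i(x)=\Pr[v_i\ge x]$. The *sell-out probability* $z(x)=s(q(x))$ is continuous and non-increasing, and goes from 1 to 0. We may therefore specify thresholds by *levels* $0<z_1<\dots<z_k<1$, taking $\tau_j$ to be the largest solution of $z(\tau_j)=z_j$.

In expectation, the prophet selects $M(x)=f(q(x))$ values that are at least $x$. Let $W(x)$ be the expected number of winners with value at least $x$. The *local loss* is
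$$
\ell(x)=1-W(x)/M(x),
$$
with $\ell(x)=0$ when $M(x)=0$.

**Lemma 1.** *Suppose that, for every instance, some possibly random set of at most $k$ levels satisfies $\mathbb E\,\ell(x)\le\epsilon$ for all $x$. Then $\Gamma(k,m)\ge1-\epsilon$.*

*Proof.* The expected reward is $\int_0^\infty W(x)\,dx$, and $\mathrm{OPT}=\int_0^\infty M(x)\,dx$. So some realization of the levels earns at least $(1-\epsilon)\mathrm{OPT}$. Proposition 1 transfers this to the welfare of the auction.

For revenue, integrate over the half-lines $\{\phi>t\}$, $t>0$. This shows that, for some realization, the winners' expected total of $\phi^+$ is at least $1-\epsilon$ times the optimal revenue. Raise every threshold below the reserve $\rho=\inf\{v:\phi(v)>0\}$ to $\rho$, and delete empty rounds. Buyers below $\rho$ no longer win, and buyers above $\rho$ face no more competition than before. The lowest type has utility zero, so Proposition 1 and Myerson's identity finish the proof. ∎

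Our hard instances come from a Poisson limit. For $Z\sim\mathrm{Poisson}(\lambda)$, let
$$
\Phi(\lambda)=\mathbb E\min\{Z,m\},\qquad S(\lambda)=\Pr[Z\ge m],\qquad \psi(\lambda)=\Pr[Z=m-1].
$$
Then $\Phi'=1-S$ and $S'=\psi$. Given nodes $0<\lambda_1<\dots<\lambda_k$, let $\hat\Phi$ interpolate $\Phi$ linearly at $0,\lambda_1,\dots,\lambda_k$ and stay constant after $\lambda_k$. Since $\Phi$ is increasing and concave, $\hat\Phi\le\Phi$, and adding nodes can only increase $\hat\Phi$.

**Lemma 2.** *Let $\mu$ be a measure on $(0,\infty)$ with a continuous density and $0<\int\Phi\,d\mu<\infty$. Then*
$$
1-\Gamma(k,m)\ \ge\ \inf_{\text{at most }k\text{ nodes}}\ \frac{\int(\Phi-\hat\Phi)\,d\mu}{\int\Phi\,d\mu}.
$$

The proof is in the Appendix. With $r(\lambda)=\mu((\lambda,\infty))$, Tonelli's theorem gives $\int\Phi\,d\mu=\int r\Phi'\,d\lambda$, and likewise for $\hat\Phi$.

## 3 Batched Prophet Inequality for a Single Item

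### 3.1 Approximations Using Sell-Out Probabilities

Throughout, the *sine levels* are
$$
z_j=\sin^2(jh),\qquad j=1,\dots,k,\qquad h=\frac{\pi}{2k+2}.
$$

**Theorem 1.** *For every $k\ge1$ and each of the ratios in Section 2.2,*
$$
\frac{\sin h}{h}-\cos h\ \le\ 1-\Gamma(k,1)\ \le\ \sin^2h .
$$
*The sine levels achieve the upper bound on the loss.*

For $k\ge3$, the left side is at least $h^2/3-h^4/30>0.8/(k+1)^2$. This exceeds $e^{-k}$, because $(k+1)^2e^{-k}$ is decreasing and $16e^{-3}<0.8$.

**Remark 1.** Theorem 1 of Alaei et al. (arXiv version of March 2022) uses thresholds with $\Pr[\max_iv_i<\tau_j]=e^{-j}$. Its proof evaluates the excess $\mathbb E(v_i-\tau_j)^+$ in round $j$ under the original distribution. That expectation must instead be conditioned on $v_i<\tau_{j-1}$.

Under those thresholds, a buyer above $\tau_1$ wins with probability $(1-1/e)/(n(1-e^{-1/n}))$. When very rare large values account for almost all of $\mathrm{OPT}$, the ratio therefore approaches $1-1/e$ as $n$ grows, whatever $k$ is. Their multi-unit bound also fails: for $m=3$, $k=2$ and small $\epsilon$, it exceeds 1.

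**Warm Up (Uniform Distribution).** The following variant of an example of Blumrosen et al. (2007) shows why the loss is quadratic. Take two values uniform on $[0,1]$. A round whose interval has length $\delta$ contains both values with probability $\delta^2$, and it then loses $\delta/6$ on average. Rejecting all values below $\tau_k$ loses $2\tau_k^3/3$. The total is smallest when $\tau_k=1/(2k+1)$ and every $\delta$ equals $2\tau_k$. Since $\mathrm{OPT}=2/3$, the best ratio is exactly $1-1/(2k+1)^2$.

### 3.2 Proof of the Guarantee in Theorem 1

The next lemma bounds the loss within one round. It holds for every $m$.

**Lemma 3.** *Let $2\le j\le k$ and $\tau_j\le x\le\tau_{j-1}$. Let $Y$ and $H$ be smooth and coordinatewise non-decreasing on the box $q(\tau_{j-1})\le q\le q(\tau_j)$. Suppose that for some $K\ge0$ and all $i,l$, including $i=l$,*
$$
\partial_{il}Y\le0\le\partial_{il}H,\qquad -\partial_{il}f\le K\,\partial_iY\,\partial_lH
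$$
*on this box. Then*
$$
M(x)-W(x)\le\frac K2\,\big[Y(q(x))-Y(q(\tau_{j-1}))\big]\,\big[H(q(\tau_j))-H(q(x))\big].
$$

*Proof.* Put $q^0=q(\tau_{j-1})$, $u=q(x)-q^0$ and $w=q(\tau_j)-q(x)$. Regard $f,Y,H$ as functions of $(a,b)\in[0,1]^2$ by evaluating them at $q^0+au+bw$. Subscripts $a$ and $b$ denote partial derivatives.

Break ties by independent uniform arrival times in $[0,1]$. Buyer $i$ has a value in $[x,\tau_{j-1})$ with probability $u_i$. If she arrives at time $a$, each other buyer $l$ is ahead of her independently with probability $q^0_l+a(u_l+w_l)$. She wins when fewer than $m$ buyers are ahead of her. By (1),
$$
W(x)=f(0,0)+\int_0^1f_a(a,a)\,da .
$$
Since $M(x)=f(1,0)$ and $u,w\ge0$, the hypotheses give
$$
M(x)-W(x)=\int_0^1\!\!\int_0^a-f_{ab}(a,b)\,db\,da\ \le\ K\int_0^1Y_a(a,0)\int_0^aH_b(1,b)\,db\,da .
$$
By convexity of $H(1,\cdot)$, the inner integral is at most $a\,[H(1,1)-H(1,0)]$. Since $Y_a(a,0)$ is non-increasing, $\int_0^1aY_a(a,0)\,da\le\frac12[Y(1,0)-Y(0,0)]$. ∎

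We also record two properties of consecutive sine levels $A=\sin^2\alpha$ and $B=\sin^2\beta$. Here $\beta=\alpha+h$, $\alpha\ge h$ and $\beta\le\pi/2-h$. Subadditivity of the sine gives
$$
B\le4A,\qquad 1-A\le4(1-B).\tag{2}
$$
Moreover, for $z\in[A,B]$,
$$
(z-A)(B-z)\le z(1-z)\sin^2h,\tag{3}
$$
because the difference of the two sides is $(z\cos h-\sin\alpha\sin\beta)^2$.

Now let $m=1$ and use the sine levels. A buyer above $\tau_1$ wins whenever nobody else is above $\tau_1$, which has probability at least $1-z_1$. Since $M(x)\le\sum_iq_i(x)$, we get $\ell(x)\le z_1=\sin^2h$ for $x\ge\tau_1$. For $x\le\tau_k$ we have $W(x)=z_k$ and $M(x)\le1$, so again $\ell(x)\le\sin^2h$.

For the remaining $x$, let $z=z(x)$, and let $A$ and $B$ be the levels of the adjacent thresholds. We have $f=s=1-\prod_i(1-q_i)$. Lemma 3 applies with $Y=f$, $H=-\sum_i\ln(1-q_i)$ and $K=1$. Using $\ln t\le(t-1)/\sqrt t$ for $t\ge1$, and then (3) and (2), we obtain
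$$
\ell(x)\le\frac{z-A}{2z}\ln\frac{1-z}{1-B}\le\frac{\sin^2h}{2}\sqrt{\frac{1-z}{1-B}}\le\sin^2h .
$$
Lemma 1 gives the guarantee. ∎

### 3.3 Proof of the Impossibility in Theorem 1

Write $\Phi(\lambda)=1-e^{-\lambda}=\sin^2\omega$ with $\omega\in(0,\pi/2)$, and apply Lemma 2 with $r=\cot\omega$. Then $r\,d\lambda=2\,d\omega$ and $\Phi'=\cos^2\omega$, so $\int r\Phi'\,d\lambda=\pi/2$.

The nodes cut $[0,\pi/2]$ into at most $k+1$ intervals. Consider one of them, $[\alpha,\beta]$, and put $\delta=\beta-\alpha$ and $\sigma=\alpha+\beta$. It contributes $\delta+\cos\sigma\sin\delta$ to $\int r\Phi'\,d\lambda$.

The slope of $\hat\Phi$ on this interval is the logarithmic mean of $\cos^2\alpha$ and $\cos^2\beta$, which is zero on the last interval. The logarithmic mean satisfies $\frac{a-b}{\ln a-\ln b}\le\frac23\sqrt{ab}+\frac16(a+b)$ (Carlson 1972). So the interval contributes at most
$$
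\frac\delta3\big[1+2\cos\delta+(2+\cos\delta)\cos\sigma\big]
$$
to $\int r\hat\Phi'\,d\lambda$. The difference of the two contributions is at least
$$
\frac{2\delta}3(1-\cos\delta)-\cos\sigma\Big[\frac\delta3(2+\cos\delta)-\sin\delta\Big]\ \ge\ \sin\delta-\delta\cos\delta .
$$
The last step uses $\cos\sigma\le1$ and the fact that the bracket is non-negative. Indeed, $\delta-3\sin\delta/(2+\cos\delta)$ vanishes at 0 and has derivative $(1-\cos\delta)^2/(2+\cos\delta)^2$.

The function $\sin\delta-\delta\cos\delta$ is convex on $[0,\pi/2]$ and vanishes at 0. The total difference is therefore at least $(k+1)(\sin h-h\cos h)$. Dividing by $\pi/2=(k+1)h$ completes the proof. ∎

## 4 Extension to Multiple Items

### 4.1 Approximations for Every Supply

**Theorem 2.** *For all $k,m\ge1$ and each of the ratios in Section 2.2,*
$$
\frac1{6(k+1)^2\sqrt m}\ \le\ 1-\Gamma(k,m)\ \le\ \frac4{(k+1)^2\sqrt m}.
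$$
*The sine levels achieve the upper bound on the loss.*

**Theorem 3.** *Let $L_m=\int_0^\infty\sqrt{\psi/\Phi}\,d\lambda$. For each of the ratios in Section 2.2,*
$$
1-\Gamma(k,m)=\big(1+O(k^{-1/3})\big)\frac{L_m^2}{12k^2},
$$
*where the implied constant is absolute. Moreover, $L_1=\pi$ and $\sqrt m\,L_m^2\to\sqrt{8\pi}$ as $m\to\infty$.*

Both theorems rest on the next two lemmas, which are proved in the Appendix. For $z\in(0,1)$, let $\lambda_z$ solve $S(\lambda_z)=z$, and write $\Phi_z=\Phi(\lambda_z)$ and $\psi_z=\psi(\lambda_z)$. The first lemma compares any market with the Poisson market that sells out equally often.

**Lemma 4.** *Suppose that $z=s(q)\in(0,1)$. Then, at $q$:*

1. *all second partial derivatives of $\ln s$ and of $\ln(1-s)$ are non-positive;*
2. *$f\ge\Phi_z$ and $\mathbb E\min\{1,m/(N+1)\}\ge\Phi_z/\lambda_z$;*
3. *$-\partial_{il}f\le\partial_is\,\partial_ls/\psi_z$ for all $i,l$.*

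The second lemma supplies the factor $1/\sqrt m$.

**Lemma 5.** *Let $c=2/(\sqrt{8m+1}-1)$, so that $c\le1/\sqrt m$. For all $z\in(0,1)$,*
$$
z(1-z)\le c\,\Phi_z\psi_z .
$$
*Consequently $\Phi_z/z^c$ is non-increasing, $\Phi_z\ge mz^c$, and $\Phi_z/\lambda_z\ge(1-z)^c$.*

Together they bound the local loss in terms of the levels alone.

**Lemma 6.** *Fix levels $z_1<\dots<z_k$. Then $\ell(x)\le1-(1-z_1)^c$ for $x\ge\tau_1$, and $\ell(x)\le1-z_k^c$ for $x\le\tau_k$. If $\tau_k<x<\tau_1$, and $A\le z(x)\le B$ for two of the levels $A$ and $B$, then $\ell(x)\le R(A,z(x),B)$, where*
$$
R(A,z,B)=\frac1{2\Phi_z}\Big(\max_{A\le y\le B}\frac{y(1-y)}{\psi_y}\Big)\ln\frac zA\,\ln\frac{1-z}{1-B}.
$$

*Proof.* A buyer $i$ above $\tau_1$ wins with probability $\mathbb E\min\{1,m/(N_{-i}+1)\}$, evaluated at $q(\tau_1)$. Since $N_{-i}\le N$, Lemmas 4 and 5 show that this is at least $(1-z_1)^c$. The first claim follows from $M(x)\le\sum_iq_i(x)$.

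For $x\le\tau_k$, we have $W(x)=f(q(\tau_k))\ge mz_k^c$ and $M(x)\le m$. This gives the second claim.

For $\tau_j\le x\le\tau_{j-1}$, apply Lemma 3 with
$$
Y=\ln s,\qquad H=-\ln(1-s),\qquad K=\max_{z_{j-1}\le y\le z_j}\frac{y(1-y)}{\psi_y}.
$$
Lemma 4 verifies the hypotheses and gives $M(x)\ge\Phi_{z(x)}$. Hence $\ell(x)\le R(z_{j-1},z(x),z_j)$. This bound is zero if $z(x)\in\{z_{j-1},z_j\}$. Otherwise $[z_{j-1},z_j]\subseteq[A,B]$, and enlarging the interval only increases $R$. ∎

### 4.2 Proof of Theorem 2

**Guarantee.** Use the sine levels. The functions $-\ln\cos t$ and $\sin t\tan t=\sec t-\cos t$ have non-negative Taylor coefficients and vanish to second order at 0. So each, divided by $t^2$, is increasing on $(0,\pi/2)$.

For $x\ge\tau_1$ or $x\le\tau_k$, Lemma 6 and $h\le\pi/4$ give
$$
\ell(x)\le1-\cos^{2c}h\le-2c\ln\cos h\le\frac{4c\ln2}{(k+1)^2}.\tag{4}
$$

Other values of $x$ occur only if $k\ge2$, so that $h\le\pi/6$. Let $A=\sin^2\alpha$ and $B=\sin^2\beta$ be consecutive levels, and let $z\in[A,B]$. By Lemma 5 and (2),
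$$
\frac1{\Phi_z}\max_{A\le y\le B}\frac{y(1-y)}{\psi_y}\le c\,\frac{\Phi_B}{\Phi_z}\le c\Big(\frac Bz\Big)^c\le\bar c\sqrt{\frac Bz},\qquad\text{where }\bar c=c\max\{1,4^{c-1/2}\}.
$$
Apply $\ln t\le(t-1)/\sqrt t$ to both logarithms in $R$, and then use (3). This gives
$$
R(A,z,B)\le\frac{\bar c\sin^2h}2\sqrt{\frac{B(1-z)}{A(1-B)}}\le\frac{\bar c\sin^2h}2\cdot\frac{\tan\beta}{\tan\alpha}.
$$
We have $\frac{\tan\beta}{\tan\alpha}=\frac{\sin(\alpha+\beta)+\sin h}{\sin(\alpha+\beta)-\sin h}$ and $3h\le\alpha+\beta\le\pi-3h$. So this ratio is largest at $\alpha=h$, and
$$
R(A,z,B)\le\frac{\bar c}4\sin2h\tan2h\le\frac{27\,\bar c}{8(k+1)^2}.\tag{5}
$$

For $m\ge3$ we have $c\le1/2$, so $\bar c=c\le1/\sqrt m$. For $m=2$ we have $\bar c<0.8$, and $\frac{27}8\cdot0.8<4/\sqrt2$. In both cases (4), (5) and Lemma 1 give the guarantee. The case $m=1$ follows from Theorem 1.

**Impossibility.** Apply Lemma 2 with $r=\Phi'$. On each bounded interval of the interpolation, $\hat\Phi'$ is the average of $\Phi'$. After the last node it is zero. Therefore
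$$
\int r\,(\Phi'-\hat\Phi')\,d\lambda=\int(\Phi'-\hat\Phi')^2\,d\lambda .
$$
Substitute $y=\Phi'(\lambda)\in(0,1)$, and note that $|dy|\le\psi^*d\lambda$, where $\psi^*=\sup\psi$. The function $\hat\Phi'$ is constant on each of at most $k+1$ intervals of $y$. An interval of length $\delta$ contributes at least $\delta^3/(12\psi^*)$. By convexity,
$$
1-\Gamma(k,m)\ge\frac1{12(k+1)^2\,\psi^*\int(\Phi')^2\,d\lambda}.
$$

It remains to check that $\psi^*\int(\Phi')^2\,d\lambda\le\sqrt m/2$. The left side equals $1/2$ for $m=1$ and $5/(4e)$ for $m=2$. For $m\ge3$, we have $\int(\Phi')^2\le\int\Phi'=m$, and Stirling's bound gives $\psi^*\le1/\sqrt{2\pi(m-1)}\le1/(2\sqrt m)$. ∎

### 4.3 Proof of Theorem 3

Write $L=L_m$. We measure distances between levels by
$$
\Theta(z)=\int_0^z\frac{dy}{\sqrt{\Phi_y\psi_y}},\qquad\text{so that}\qquad d\Theta=\sqrt{\psi/\Phi}\,d\lambda,\qquad\Theta(1)=L.
$$
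Stirling's bound gives $\Phi\psi\le\lambda\psi=m\Pr[Z=m]\le\sqrt{m/(2\pi)}$. Together with Lemma 5, this yields
$$
\Big(\frac{2\pi}m\Big)^{1/4}\le\Theta'(z)\le\frac{m^{-1/4}}{\sqrt{z(1-z)}},\qquad \Big(\frac{2\pi}m\Big)^{1/4}\le L\le\frac{\pi}{m^{1/4}}.\tag{6}
$$
In particular $\Theta'\ge L/2$, since $(2\pi)^{1/4}>\pi/2$.

By Theorem 2 and (6), we may assume that $k$ exceeds a large absolute constant. We write $X\approx X'$ for $X=(1+O(k^{-1/3}))X'$ with an absolute implied constant.

**Short intervals.** Let $\eta=k^{-2/3}$ and $I=[\eta,1-\eta]$. Call an interval $[A,B]$ *short* if it meets $I$ and $\Theta(B)-\Theta(A)\le4L/k$. A short interval has $B-A\le8/k$, so it lies in $[\eta/2,1-\eta/2]$.

The logarithms of $z$, $1-z$, $\Phi_z$ and $\psi_z$ all have derivatives in $z$ of absolute value at most $1/(z(1-z))$. For $\Phi_z$ this follows from Lemma 5. For $\psi_z$ it holds because $S/\psi$ is increasing in $\lambda$ and $(1-S)/\psi$ is non-increasing, as one sees term by term from the Poisson probabilities.

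Hence, on a short interval, each of these four quantities is constant up to a factor $1+O(1/(k\eta))=1+O(k^{-1/3})$.

**Guarantee.** We combine two sets of levels.

- Let $\sigma_1<\dots<\sigma_{6k}$ be the sine levels for $6k$ rounds. Keep those outside $I$, together with the smallest and the largest inside $I$. This uses $O(k\sqrt\eta)=O(k^{2/3})$ levels and leaves $k'\approx k$ unused.
- Draw $U$ uniformly from $(0,1)$. Add those of the levels $\Theta^{-1}((j-U)L/k')$, $j=1,\dots,k'$, that lie in $(\sigma_1,\sigma_{6k})$.

Fix $x$ and let $z=z(x)$. Suppose first that $z\notin I$. Then either $x$ is at or beyond one of the two extreme thresholds, or $z$ lies between two consecutive sine levels that were both kept. Apply Lemma 6, with (4) and (5) for $6k$ rounds. Since $\bar c\le2/\sqrt m$ for every $m\ge1$,
$$
\ell(x)\le\frac7{36k^2\sqrt m}\le\frac{\sqrt{2\pi}}{12k^2\sqrt m}\le\frac{L^2}{12k^2}.
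$$

Suppose now that $z\in I$. Both $\Theta(z)$ and $L-\Theta(z)$ are at least $\eta L/2>L/k'$. So $z$ lies between two consecutive random levels $A$ and $B$. The interval $[A,B]$ is short. Both of its endpoints were added, because $\sigma_1=1-\sigma_{6k}<\eta/2$. Lemma 6 gives
$$
\ell(x)\le R(A,z,B)\approx\frac{(z-A)(B-z)}{2\Phi_z\psi_z}\approx\frac12\big(\Theta(z)-\Theta(A)\big)\big(\Theta(B)-\Theta(z)\big).
$$
The distance $\Theta(z)-\Theta(A)$ is uniform on $[0,L/k']$. So the last expression has mean $(L/k')^2/12\approx L^2/(12k^2)$, and Lemma 1 gives the guarantee.

**Impossibility.** Apply Lemma 2 with $d\mu=d\Theta/\Phi$. The denominator is $L$, and the numerator is $\int(1-\hat\Phi/\Phi)\,d\Theta$. We identify each node $\lambda$ with its level $S(\lambda)$.

Suppose that two consecutive nodes bound a short interval $[A,B]$ of $\Theta$-length $\delta$. Since $\Phi''=-\psi$, on this interval
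$$
1-\frac{\hat\Phi}{\Phi}\ \ge\ \frac{\min_{A\le y\le B}\psi_y}{2\Phi}(\lambda-\lambda_A)(\lambda_B-\lambda)\ \approx\ \frac12\big(\Theta-\Theta(A)\big)\big(\Theta(B)-\Theta\big).
$$
The interval therefore contributes at least $\gamma\delta^3$ to the numerator, where $\gamma\approx1/12$ depends only on $k$.

Now take any set of at most $k$ nodes, and add the endpoints of $I$. This can only decrease the numerator. The nodes divide $I$ into at most $k+1$ intervals. By (6), their total $\Theta$-length is $L(1-O(\sqrt\eta))\approx L$.

Put $t=L/k$. We claim that each of these intervals, of $\Theta$-length $\delta$, contributes at least $\gamma(3t^2\delta-2t^3)$.

- If $\delta\le4t$, the interval is short, and $\delta^3\ge3t^2\delta-2t^3$.
- If $\delta>4t$, add nodes that cut it into equal pieces of $\Theta$-length in $(2t,4t]$. These pieces contribute at least $4\gamma t^2\delta$ in total.

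Summing over the intervals, the numerator is at least $(1-O(k^{-1/3}))L^3/(12k^2)$. Dividing by $L$ gives the matching bound.

**The constants.** For $m=1$ we have $\Phi_z\psi_z=z(1-z)$, so $L_1=\pi$.

For large $m$, fix $z$. Let $\varphi$ be the standard normal density and $\xi$ its $z$-quantile. The function $\psi$ is the Gamma$(m,1)$ density, so $\lambda_z=m+\xi\sqrt m+o(\sqrt m)$. Hence $\Phi_z/m\to1$, and Stirling's formula gives $\sqrt m\,\psi_z\to\varphi(\xi)$. By (6) and dominated convergence,
$$
m^{1/4}L_m\ \to\ \int_{\mathbb R}\sqrt{\varphi(\xi)}\,d\xi=(8\pi)^{1/4}.\qquad∎
$$

### 4.4 A Clock That May Also Move Up

Combining our thresholds with the bisection idea of Grigorieva et al. (2007) gives an exponential rate. The resulting mechanism is not a $k$-DPA. In each round the seller names a price, chosen adaptively, and every buyer says whether her value reaches it. A buyer's answers must be consistent with some value. Sales occur after the last round.

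**Corollary 1.** *For independent atomless values, there is such an auction with $k$ rounds in which sincere answers form an ex post equilibrium, in expectation over tie-breaking. It achieves a $1-4^{1-k}/\sqrt m$ fraction of the optimal welfare. For one item it achieves $\cos^2(\pi/2^{k+1})$, which exceeds $1-e^{-k}$ for $k\ge3$. For i.i.d. regular values, the same fractions of the optimal revenue are attainable.*

*Proof.* Take the sine thresholds for $T=2^k-1$ rounds. Let $N_j$ count the values that are at least $\tau_j$. With $k$ queries, binary search finds the least $j$ with $N_j>m$, or finds that there is none.

If there is none, the search has queried $\tau_T$. Every buyer above $\tau_T$ then wins and pays $\tau_T$.

Otherwise the search has queried $\tau_j$, and also $\tau_{j-1}$ if $j>1$. This is enough to carry out the allocation of Definition 1. Winners from round $j$ pay $\tau_j$. Earlier winners pay $y\tau_j+(1-y)\tau_{j-1}$, where
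$$
y=\frac{m-N_{j-1}+1}{N_j-N_{j-1}+1}
$$
is the chance that such a buyer would win in round $j$. Any of these winners would lose by reporting less than $\tau_j$.

These are Myerson's payments for a monotone allocation rule. Every consistent deviation mimics some value, so sincere answers are optimal. The ratios follow from Theorems 1 and 2. For revenue, first raise the thresholds to the reserve, as in Lemma 1. ∎

## 5 Conclusion

With $m$ units and $k$ thresholds fixed in advance, the worst-case loss has order $1/(k^2\sqrt m)$. Its leading term as $k$ grows is $L_m^2/(12k^2)$. In the prophet inequality, non-identical values cost nothing at this order.

We have not determined the exact ratio for any fixed $k\ge2$. In particular, our bounds do not decide whether some choice of two thresholds always achieves $1-e^{-2}$ for one item. The pay-as-bid auction with asymmetric buyers is also not covered, because common prices then need not induce common thresholds.

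## Appendix: Omitted Proofs

### Proof of Proposition 1

Fix a symmetric equilibrium, and consider the bids used with positive probability. Their winning probabilities are positive and non-decreasing in the bid. No two are equal, since the higher bid would then be strictly worse for every value.

As functions of the value, the utilities of these bids are therefore lines whose slopes strictly increase with the bid. Abstaining gives the zero line. The best response is thus monotone, and unique outside finitely many values. This is a threshold strategy.

For the converse, $y_j$ is the average of $\Pr[\mathrm{Bin}(n-1,t)<m]$ over $t\in[1-G(\tau_{j-1}),1-G(\tau_j)]$. Hence $y_1>\dots>y_k>0$. Backward induction gives $p_{j+1}<p_j\le\tau_j$.

The lines $y_j(v-p_j)$ and $y_{j+1}(v-p_{j+1})$ cross at $\tau_j$, and the last line crosses zero at $\tau_k$. So bid $p_j$ is optimal on $[\tau_j,\tau_{j-1})$, and abstaining is optimal below $\tau_k$. ∎

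### Proof of Lemma 2

Since $0\le\hat\Phi\le\Phi$, restricting $\mu$ to $[1/T,T]$ changes both integrals by $o(1)$ as $T\to\infty$, uniformly in the nodes. We may therefore assume that $\mu$ is supported on $[1/T,T]$, with a density continuous there.

For $n>\max\{T,m\}$, put
$$
r_n(t)=\mu((nt,\infty))+\frac{1-t}{n},\qquad t\in[0,1].
$$
This function is non-negative, continuous and piecewise $C^1$, with negative derivative. Draw $t_1,\dots,t_n$ independently and uniformly from $[0,1]$.

For the prophet inequality and for welfare, give buyer $i$ the value $r_n(t_i)$. For revenue, give her the value $v(t_i)$, where $v(t)=\frac1t\int_0^tr_n$. Then $v'<0$, and her virtual value is $(tv)'(t_i)=r_n(t_i)$, so the distribution is regular.

In every case, the benchmark is the expected sum of the $m$ largest numbers $r_n(t_i)$. By Proposition 1 and Myerson's identity, the performance is at most the winners' expected total of $r_n(t_i)$ under at most $k$ thresholds. Write these thresholds as $t=\lambda_j/n$.

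The expected number of buyers with $nt_i\le\lambda$ whom the prophet selects is
$$
\Phi^{(n)}(\lambda)=\mathbb E\min\{\mathrm{Bin}(n,\lambda/n),m\}.
$$
Under the thresholds, the corresponding count agrees with $\Phi^{(n)}$ at the nodes and is constant after the last one. It is linear between nodes, because a winner's $t_i$ is uniform on the interval of her round. So it is the interpolant $\hat\Phi^{(n)}$.

Up to an error of $m/n$, the two expected totals are therefore $\int\Phi^{(n)}d\mu$ and $\int\hat\Phi^{(n)}d\mu$.

The functions $\Phi^{(n)}$ are increasing and bounded by $m$. They converge pointwise to the continuous function $\Phi$, whose limit at infinity is $m$. Hence $\sup_{[0,n]}|\Phi^{(n)}-\Phi|\to0$. The same supremum bounds $|\hat\Phi^{(n)}-\hat\Phi|$ for every choice of nodes. Letting $n\to\infty$ proves the lemma. ∎

### Proof of Lemma 4

The generating polynomial of a Bernoulli sum has only real roots. By Newton's inequalities, the sequence $j!\Pr[N=j]$ is log-concave, and its support is an interval. In particular, the mass function, the distribution function and the tail of a Bernoulli sum are log-concave sequences.

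*An identity.* Fix $i\ne l$, and let $X_i$ and $X_l$ be the corresponding Bernoulli variables. For a log-concave sequence $(a_j)$, put $P(q_i,q_l)=\mathbb E\,a_{j-X_i-X_l}$. Expanding this bilinear function gives
$$
\partial_iP\,\partial_lP-P\,\partial_{il}P=a_{j-1}^2-a_ja_{j-2}\ge0,\tag{7}
$$
$$
P(q_i,0)P(0,q_l)-P(0,0)P(q_i,q_l)=q_iq_l\,(a_{j-1}^2-a_ja_{j-2})\ge0.\tag{8}
$$

*Part 1.* For $i\ne l$, apply (7) to $a_j=\Pr[N_{-il}\ge j]$ at $j=m$, and to $a_j=\Pr[N_{-il}\le j]$ at $j=m-1$. For $i=l$, the claim holds because $s$ is affine in $q_i$.

*Part 2.* Let $Z\sim\mathrm{Poisson}(\lambda_z)$ and $d_j=\Pr[N=j]-\Pr[Z=j]$ for $j\ge0$. The ratio $\Pr[N=j]/\Pr[Z=j]$ is log-concave with interval support, so $\{j:d_j\ge0\}$ is an interval.

By the choice of $\lambda_z$, the $d_j$ sum to zero over $j<m$, and also over $j\ge m$. The interval therefore meets both ranges, so it contains $m-1$ and $m$. Thus the signs of $d_j$ go from negative to non-negative on the first range, and from non-negative to negative on the second. It follows that
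$$
\Pr[N=m-1]\ge\psi_z,\tag{9}
$$
that $\Pr[N\le j]\le\Pr[Z\le j]$ for $j<m$, and that $\Pr[N\ge j]\le\Pr[Z\ge j]$ for $j\ge m$.

The inequalities for $j<m$ give $f=m-\sum_{j<m}\Pr[N\le j]\ge\Phi_z$.

The function $j\mapsto\min\{1,m/(j+1)\}$ is non-increasing, and is constant for $j<m$. So the inequalities for $j\ge m$ give
$$
\mathbb E\min\Big\{1,\frac m{N+1}\Big\}\ge\mathbb E\,\frac{\min\{Z+1,m\}}{Z+1}=\frac{\Phi_z}{\lambda_z}.
$$

*Part 3.* For $i=l$ the left side is zero. For $i\ne l$, apply (8) to $a_j=\Pr[N_{-il}=j]$ at $j=m-1$. By (1), this reads
$$
-\partial_{il}f\cdot\Pr[N=m-1]\le\partial_is\,\partial_ls .
$$
Now use (9). ∎

### Proof of Lemma 5

Let $J=\Phi\psi/(S(1-S))$, a function of $\lambda$. The main claim, $J\ge1/c$, is equivalent to $J(J+1)\ge2m$. For $m=1$ we have $J\equiv1$, so assume $m\ge2$.

Put
$$
b=\frac{\lambda\psi}S=\frac{m\Pr[Z=m]}{\Pr[Z\ge m]}\in(0,m),\qquad g=\frac\psi{1-S}\in(0,1),\qquad\kappa=1-\frac1J .
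$$
From $\Phi=\lambda(1-S-\psi)+mS$ we get
$$
J=b(1-g)+mg,
$$
so $b<J<m$. Also $b\to m$ as $\lambda\to0$, and $g\to1$ as $\lambda\to\infty$. Thus $J$ tends to $m$ at both ends and attains its minimum at an interior point.

Using $\lambda\psi'=(m-1-\lambda)\psi$ and $\lambda\Phi'/\Phi=b/J$, we find
$$
\lambda b'=b(m-\lambda-b),\qquad \lambda g'=g\big(m-1-\lambda(1-g)\big),
$$
$$
E:=\frac{\lambda J'}J=m-1-\lambda(1-g)-\kappa b .
$$

Now work at the minimum, where $E=0$, $\kappa'=0$ and $E'\ge0$. The equation $E=0$ has three consequences.

- Since $\lambda(1-g)=\mathbb E[Z\mid Z<m]<m-1$, we have $\kappa>0$, that is, $J>1$.
- We have $\lambda g'=\kappa bg$.
- We have $m-b-\lambda(1-g)=1-b/J>0$, and hence $b'\ge-bg$.

Therefore
$$
0\le E'=-(1-g)+\lambda g'-\kappa b'\le-(1-g)+2\kappa bg .
$$
Multiply by $1-g$, and substitute $b(1-g)=J-mg$ and $1+\kappa J=J$. This yields
$$
(1+2\kappa m)g^2-2Jg+1\le0 .
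$$
The discriminant must be non-negative, so $J^2-1\ge2m(J-1)/J$. Dividing by $J-1$ gives $J(J+1)\ge2m$.

For the consequences, the main claim gives $(\ln\Phi)'=(1-S)/\Phi\le c\,\psi/S$. So $\Phi/S^c$ is non-increasing, and its limit at infinity is $m$. Finally, $\Phi\le\lambda$ gives
$$
\Big(\ln\frac\lambda\Phi\Big)'=\frac1\lambda-\frac{1-S}\Phi\le\frac S\Phi\le\frac{c\,\psi}{1-S}.
$$
Integrating from 0, where $\lambda/\Phi\to1$, gives $\Phi/\lambda\ge(1-S)^c$. ∎
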